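# Interval vs. First-Order Logic over Arbitrary Linear Orders: Expressive Completeness of HS under Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the homogeneity assumption, each formula of Halpern and Shoham's interval logic HS translates into a formula $\varphi(x,y)$ of the monadic first-order logic of order (FO). Bozzelli, Molinari, Montanari, Peron, and Sala showed that, in the other direction, the fragment $\mathsf{BE}$ captures FO on finite words and the fragment $\mathsf{AB}$ captures LTL on infinite words. How much of this depends on time being discrete?

We prove that homogeneous HS expresses every FO property of an interval, uniformly over all linear orders. In particular, the chop operator adds nothing to it. Exactly seven minimal fragments share this property, and $\mathsf{A\bar AB}$ is one of them. The results on $\mathsf{BE}$ and $\mathsf{AB}$ are more fragile. Over an ordinal $\alpha$, $\mathsf{BE}$ captures the FO properties of the content of an interval if and only if $\alpha<\omega^\omega$, and over the reals with arbitrary labelings both results fail. As a byproduct, $\mathsf{ABE}$ becomes exactly as expressive as CTL\* when infinite paths are admitted as intervals.

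## 1 Introduction

*Point-based temporal logics* are usually measured against FO. By Kamp's theorem [7], until and since express all FO formulas with one free variable over Dedekind complete orders. Stavi's two further connectives extend this to all linear orders [4, 12].

*Interval temporal logics* are evaluated on pairs of points, so their yardstick is FO with two free variables. Completeness results over dense or arbitrary orders are known for formalisms with the binary *chop* operator, which splits an interval in two. Examples are Venema's flat two-dimensional logic [16] and Rabinovich's star-free expressions over the reals [10]. Chop directly simulates a quantifier ranging between two points. The logic HS [5] has only unary modalities, each of which forgets an endpoint when it moves it.

Bozzelli et al. [2] studied HS under the *homogeneity assumption*, where a letter holds on an interval exactly when it holds at all of its points. They translate HS into FO, and they encode LTL in $\mathsf{AB}$. By an algebraic induction, they also show that the logic $\mathsf{BE}$ of prefixes and suffixes defines all LTL-definable languages of finite words. Chop is therefore redundant on finite intervals. Their argument cuts a word at consecutive occurrences of a letter, which is not possible in dense time. Stavi's theorem does not fill the gap either, because it concerns a single point. To our knowledge, it has not been asked whether their translation into FO is onto over other time domains, or which modalities this requires.

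**Our contribution.** We assume homogeneity throughout and allow arbitrary labelings of the points.

1. HS is expressively complete for FO with two free variables over all linear orders (Theorem 3.5). The proof gives a normal form for FO and uses neither Kamp's nor Stavi's theorem.
2. We determine which of the $2^{12}$ fragments of HS are expressively complete. There are seven minimal ones over all linear orders and six over the reals (Theorem 4.3).
3. The theorem of [2] on $\mathsf{BE}$ holds over an ordinal $\alpha$ exactly when $\alpha<\omega^\omega$, and it fails over the reals (Theorem 5.3 and Proposition 5.5). The case of $\omega$-words shows that infinite intervals raise $\mathsf{ABE}$ to CTL\* (Corollary 5.4). This closes the gap to CTL\* in the way suggested in the conclusions of [2].
4. Over the reals, $\mathsf{AB}$ misses some FO properties of the future. From a theorem of Pardo and Rabinovich [8] we deduce that $\mathsf{ABE}$ expresses all of them over Dedekind complete orders (Proposition 5.6). No finite set of FO-definable point-based future modalities does so over the reals [6].

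Our normal form builds on two known ideas. Increasing sequences of definable points occur in Rabinovich's proofs of Kamp's and Stavi's theorems [11, 12], whose normal forms also constrain the stretches between the points. Reducing an intersection of convex sets to pairwise intersections is used by Fortin [3], whose target logic retains composition. What lets us do without composition is Lemma 3.2. A different description of definable relations in labeled orders, by convex equivalence relations, is given in [15]. Our negative results on fragments use bisimulations, as does the classification of HS fragments without homogeneity in [1].

**Structure of the paper.** Section 2 fixes notation. Section 3 proves the equivalence of FO and HS, and Section 4 characterizes the complete fragments. Section 5 deals with $\mathsf{BE}$, $\mathsf{AB}$, and $\mathsf{ABE}$.

## 2 Preliminaries

### 2.1 Chains and first-order logic

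Let $AP$ be a finite set of at least two proposition letters. A *chain* is a linear order $(T,<)$ with a labeling $\mu:T\to 2^{AP}$. FO has the order and a unary predicate for each letter. We write $(x,y)$ for the set of points $z$ with $x<z<y$, and also for the chain induced on it.

The *$k$-type* of a possibly empty chain is defined by induction. All chains have the same $0$-type. The $(k+1)$-type is the set of triples
$$\big(k\text{-type of }(-\infty,z),\ \mu(z),\ k\text{-type of }(z,\infty)\big),\qquad z\in T .$$
We use the following standard consequences of the Ehrenfeucht–Fraïssé method (see [13, Chapter 6]).

**Proposition 2.1.**

1. There are finitely many $k$-types. Two chains have the same $k$-type iff they satisfy the same sentences of quantifier rank at most $k$.
2. For $x\le y$, the truth of a formula $\varphi(x,y)$ of rank $k$ is determined by whether $x=y$, by $\mu(x)$ and $\mu(y)$, and by the $k$-types of $(-\infty,x)$, $(x,y)$, and $(y,\infty)$.
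3. The $k$-type of an ordered sum of chains is determined by the $k$-type of its index order, labeled with the $k$-types of the summands.

### 2.2 The interval temporal logic HS

An *interval* is a pair $[x,y]$ with $x\le y$. It is *proper* if $x<y$, and a *point* otherwise. A letter $p$ holds on $[x,y]$ iff $p\in\mu(z)$ whenever $x\le z\le y$. HS formulas are built from letters by Boolean connectives and modalities $\langle X\rangle$. The formula $\langle X\rangle\psi$ holds on $[x,y]$ iff $\psi$ holds on some $[v,z]$ satisfying the following condition.

| $A$ | $L$ | $B$ | $E$ | $D$ | $O$ |
|---|---|---|---|---|---|
| $v=y$ | $y<v$ | $v=x,\ z<y$ | $x<v,\ z=y$ | $x<v,\ z<y$ | $x<v<y<z$ |

There is also a modality $\langle\bar X\rangle$ for the inverse of each relation. We put $[X]=\neg\langle X\rangle\neg$. A *fragment* is given by a subset of the twelve modalities.

We write $\pi$ for a formula that holds exactly on points, such as $[B]\bot$ or $[E]\bot$. The formula $\langle A\rangle\psi$ is equivalent to $\theta\vee\langle E\rangle\theta$, where $\theta=[E]\bot\wedge(\psi\vee\langle\bar B\rangle\psi)$. Symmetrically, $\bar A$ is definable from $B$ and $\bar E$.

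Writing out the semantics turns each HS formula into an FO formula $\varphi(x,y)$. This is the translation of [2, Section 3], and it is correct on every chain.

**Definition 2.2 (Expressive completeness).** A fragment is *expressively complete* over a class $\mathcal C$ of linear orders if, for each FO formula $\varphi(x,y)$, it has a formula that agrees with $\varphi$ on all intervals of all chains whose order is in $\mathcal C$.

## 3 Equivalence between FO and HS

In this section, we introduce a class of formulas that is easy to translate into HS. We show that it is closed under chop, and conclude that it exhausts FO. All equivalences hold over all chains.

**Definition 3.1 (Point and pair formulas).** The following are defined by simultaneous induction.

- *Point formulas* $\alpha(x)$ are Boolean combinations of atoms $p(x)$ and of formulas $\exists y\ge x.\,\beta(x,y)$ and $\exists y\le x.\,\beta(y,x)$, where $\beta$ is a pair formula.
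- A *pattern* is a finite sequence $u=\alpha_1\cdots\alpha_n$ of point formulas. We write $u\sqsubseteq(x,y)$ for
$$\exists z_1\ldots z_n.\ \Big(x<z_1<\dots<z_n<y\wedge\bigwedge_i\alpha_i(z_i)\Big).$$
For the empty pattern, $\varepsilon\sqsubseteq(x,y)$ means $x<y$.
- *Pair formulas* $\beta(x,y)$ are Boolean combinations of formulas $\alpha(x)$, $\alpha(y)$, and $u\sqsubseteq(x,y)$.

Note that $u\sqsubseteq(x,y)$ implies $x<y$. It remains true if $x$ decreases, if $y$ increases, or if entries of $u$ are deleted.

The difficult case of chop asks for a point that has one pattern absent on its left and another absent on its right. The next lemma handles it without taking suprema, which need not exist.

**Lemma 3.2.** Let $w$ be a pattern, let $a,\gamma$ be point formulas, and put
$$S_x=\{z\mid w\sqsubseteq(x,z),\ wa\not\sqsubseteq(x,z)\},\qquad Z_x=\{z\in S_x\mid\gamma(z)\}.$$
For every pattern $v$, the formula $\chi_v(x,y):=\exists z\in Z_x.\ v\not\sqsubseteq(z,y)$ is equivalent to a pair formula.

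*Proof.* The set $S_x$ is an initial segment of the upward closed set $\{z\mid w\sqsubseteq(x,z)\}$. The conditions $z\in S_x$ and $z\in Z_x$ are pair formulas that imply $x<z$.

Write $z\preceq z'$ if $z\le z'$ and no point of $[z,z')$ satisfies $a$. For $z\le z'$, this is a pair formula. We have
$$\text{for } z\in S_x \text{ and } z\le z':\qquad z'\in S_x\iff z\preceq z'.\tag{1}$$
Indeed, $z'\notin S_x$ iff some $t<z'$ satisfies $a(t)$ and $w\sqsubseteq(x,t)$. No such $t$ lies below $z$, because $z\in S_x$, while every $t\ge z$ satisfies $w\sqsubseteq(x,t)$.

We proceed by induction on the length of $v$.

*Base case.* The formula $\chi_\varepsilon(x,y)$ says that $Z_x$ has an element $z\ge y$. There are three cases, distinguished by pair formulas.

- If $w\not\sqsubseteq(x,y)$, then $y$ lies below $S_x$. So $\chi_\varepsilon$ amounts to the point formula $Z_x\ne\emptyset$.
- If $y\in S_x$, then by (1) it amounts to the point formula $\exists z\ge y.\,(y\preceq z\wedge\gamma(z))$.
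- If $wa\sqsubseteq(x,y)$, then $y$ lies above $S_x$ and $\chi_\varepsilon$ is false.

*Inductive step.* Let $v=bv'$. Consider the point formulas
$$\lambda(z):=\gamma(z)\wedge\neg\exists z'>z.\ \big(z\preceq z'\wedge\gamma(z')\wedge(b(z')\vee b\sqsubseteq(z,z'))\big),$$
$$\kappa(x):=\exists z\in Z_x.\ \lambda(z).$$
By (1), a point $z\in Z_x$ satisfies $\lambda$ iff, for all $z'>z$ in $Z_x$, no point of $(z,z']$ satisfies $b$. We claim that
$$\chi_v(x,y)\iff\big(\neg\kappa(x)\wedge\chi_{v'}(x,y)\big)\vee\big(\kappa(x)\wedge w\lambda v\not\sqsubseteq(x,y)\big).$$

Suppose first that $\kappa(x)$ fails. Every witness for $\chi_{v'}$ is a witness for $\chi_v$. Conversely, let $z\in Z_x$ with $v\not\sqsubseteq(z,y)$. Since $\lambda(z)$ fails, there is $z'>z$ in $Z_x$ such that $b$ holds somewhere in $(z,z']$. Then $v'\sqsubseteq(z',y)$ would give $v\sqsubseteq(z,y)$. So $z'$ is a witness for $\chi_{v'}$.

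Suppose now that $\kappa(x)$ holds, and choose $z_0\in Z_x$ with $\lambda(z_0)$. If $w\lambda v\not\sqsubseteq(x,y)$, then $v\not\sqsubseteq(z_0,y)$, so $\chi_v$ holds.

If instead $w\lambda v\sqsubseteq(x,y)$, there is $z_1$ with $w\sqsubseteq(x,z_1)$, $\lambda(z_1)$, and $v\sqsubseteq(z_1,y)$. We may assume $z_1\in Z_x$: otherwise $z_1$ lies above $S_x$ and can be replaced by $z_0$. Take any $z\in Z_x$. If $z\le z_1$, then clearly $v\sqsubseteq(z,y)$. If $z>z_1$, then $(z_1,z]$ has no point satisfying $b$, so the occurrence of $bv'$ in $(z_1,y)$ lies in $(z,y)$. Hence $\chi_v$ fails. ∎

**Lemma 3.3.** If $\beta_1,\beta_2$ are pair formulas, then $\exists z.\,(x<z<y\wedge\beta_1(x,z)\wedge\beta_2(z,y))$ is equivalent to a pair formula.

*Proof.* Put the matrix in disjunctive normal form, distribute the quantifier, and pull out the point formulas about $x$ or $y$. It remains to treat $\exists z.\,(\gamma(z)\wedge\Phi)$, where $\gamma$ is a point formula and $\Phi$ is a conjunction of constraints of two sorts:

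- *lower bounds*, $u\sqsubseteq(x,z)$ or $v\not\sqsubseteq(z,y)$, which are upward closed in $z$;
- *upper bounds*, $u\not\sqsubseteq(x,z)$ or $v\sqsubseteq(z,y)$, which are downward closed in $z$.

Both sorts occur, since $x<z$ and $z<y$ are among the constraints.

The upward closed subsets of a linear order are linearly ordered by inclusion, and so are the downward closed ones. Thus, for fixed $x,y$, one lower bound implies all the other lower bounds, and likewise for upper bounds. Our formula is therefore equivalent to the conjunction, over all lower bounds $\Phi_1$ and upper bounds $\Phi_2$ in $\Phi$, of $\exists z.\,(\gamma(z)\wedge\Phi_1\wedge\Phi_2)$. We may add $x<z$ inside any conjunct, since $\Phi$ implies it. There are four cases.

1. The bounds $u\sqsubseteq(x,z)$ and $u'\not\sqsubseteq(x,z)$ give a point formula about $x$.
2. The bounds $v\not\sqsubseteq(z,y)$ and $v'\sqsubseteq(z,y)$ give a point formula about $y$.
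3. The bounds $u\sqsubseteq(x,z)$ and $v\sqsubseteq(z,y)$ give $u\gamma v\sqsubseteq(x,y)$.
4. For the bounds $v\not\sqsubseteq(z,y)$ and $u\not\sqsubseteq(x,z)$, add $x<z$. Now $x<z\wedge u\not\sqsubseteq(x,z)$ holds iff $w\sqsubseteq(x,z)\wedge wa\not\sqsubseteq(x,z)$ holds for some prefix $wa$ of $u$. So we get a disjunction of formulas covered by Lemma 3.2. ∎

**Theorem 3.4 (Normal form).** Every FO formula $\varphi(x,y)$ is equivalent, for $x\le y$, to a pair formula.

*Proof.* We show by induction on $k$ that, for each $k$-type $\tau$:

- "$(x,y)$ has type $\tau$" is expressed by a pair formula;
- "$(x,\infty)$ has type $\tau$" and "$(-\infty,x)$ has type $\tau$" are expressed by point formulas.

This is trivial for $k=0$. Having a given $(k+1)$-type is a Boolean combination of statements that some triple $(\tau_1,a,\tau_2)$ is realized. For $(x,y)$, such a statement has the form treated in Lemma 3.3. For $(x,\infty)$, it says that some $z>x$ has label $a$, that $(x,z)$ has type $\tau_1$, and that $(z,\infty)$ has type $\tau_2$. This is a point formula. The case of $(-\infty,x)$ is symmetric. Proposition 2.1(2) concludes the proof. ∎

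**Theorem 3.5.** The fragment $\mathsf{A\bar AB}$, and hence HS, is expressively complete over all linear orders.

*Proof.* We translate a point formula $\alpha$ into a formula $\hat\alpha$ that is correct on points, and a pair formula $\beta$ into a formula $\hat\beta$ that is correct on all intervals. Letters and Boolean connectives are unchanged. The other clauses are as follows.

- $\exists y\ge x.\,\beta(x,y)$ becomes $\langle A\rangle\hat\beta$, and $\exists y\le x.\,\beta(y,x)$ becomes $\langle\bar A\rangle\hat\beta$.
- In a pair formula, $\alpha(x)$ becomes $\mathit{left}(\alpha):=\langle\bar A\rangle(\pi\wedge\hat\alpha)$, and $\alpha(y)$ becomes $\mathit{right}(\alpha):=\langle A\rangle(\pi\wedge\hat\alpha)$.
- $u\sqsubseteq(x,y)$ becomes $\mathit{occ}(u)$, where $\mathit{occ}(\varepsilon):=\neg\pi$ and $\mathit{occ}(u\alpha):=\langle B\rangle(\mathit{occ}(u)\wedge\mathit{right}(\alpha))$.

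Correctness is immediate by induction. Now apply Theorem 3.4. ∎

The *chop* $\psi_1;\psi_2$ holds on $[x,y]$ iff $\psi_1$ holds on $[x,z]$ and $\psi_2$ holds on $[z,y]$ for some $z$. It preserves FO-definability, which gives the following.

**Corollary 3.6.** Under homogeneity, every formula of HS extended with chop is equivalent over all chains to an $\mathsf{A\bar AB}$ formula.

It would not be enough to require that letters be inherited by subintervals. On $\mathbb R$, let $p$ hold on $[x,y]$ iff $y-x\le 1$. By induction, the truth of an HS formula depends only on whether $y-x$ is $0$, is in $(0,1)$, is $1$, or exceeds $1$. But $p;p$ says $y-x\le2$.

## 4 A characterization of the expressively complete fragments

In this section, we show that completeness of a fragment $F$ is governed by four conditions.

- **(C1)** $F$ contains $A$, or both $E$ and $\bar B$.
- **(C2)** $F$ contains $\bar A$, or both $B$ and $\bar E$.
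- **(C3)** $F$ contains one of $B,E,D$.
- **(C4)** $F$ contains one of $B,E,\bar B,\bar E$.

### 4.1 From the conditions to completeness

**Lemma 4.1.** Conditions (C1)–(C4) imply completeness over all linear orders. Conditions (C1)–(C3) imply completeness over dense orders.

*Proof.* By (C1) and (C2), $A$ and $\bar A$ are definable. If $F$ contains $B$ or $E$, apply Theorem 3.5 or its mirror image.

Otherwise $F$ contains $D$. Provided that $\pi$ is definable, the proof of Theorem 3.5 goes through with $\mathit{occ}(\varepsilon):=\neg\pi$ and
$$\mathit{occ}(\alpha):=\langle D\rangle(\pi\wedge\hat\alpha),\qquad \mathit{occ}(\alpha u\alpha'):=\langle D\rangle(\mathit{left}(\alpha)\wedge\mathit{occ}(u)\wedge\mathit{right}(\alpha')).$$
The formula $[D]\bot$ says that $(x,y)$ is empty, so it defines $\pi$ over dense orders.

Over arbitrary orders, (C4) gives $\bar B$ or $\bar E$, and by symmetry we assume the former. The formula $\theta:=\langle\bar B\rangle[D]\bot$ holds iff $x=y$ and $x$ has an immediate successor. So $\langle\bar A\rangle\langle A\rangle\theta$ holds on $[x,y]$ iff $x$ has an immediate successor. Thus $\pi$ is defined by $\theta\vee([D]\bot\wedge\neg\langle\bar A\rangle\langle A\rangle\theta)$. ∎

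### 4.2 From completeness to the conditions

Suppose that each interval is assigned a *profile*. Suppose also that the profile determines which letters hold on the interval and, for each $X\in F$, the set of profiles reached by $X$. Then, by induction, intervals with the same profile satisfy the same $F$-formulas.

One chain will serve both here and in Section 5. Let $C\subseteq\mathbb R$ be the union of the integer translates of the Cantor set, and let $p$ hold exactly on $C$. A *hole* is a component of $\mathbb R\setminus C$. Each real has one of four *kinds*:

- $\mathsf h$, if it lies in a hole;
- $\mathsf l$ or $\mathsf r$, if it is the left or right endpoint of a hole;
- $\mathsf t$ otherwise, in which case it is a two-sided limit of $C$.

Every open interval meeting $C$ contains infinitely many points of each kind.

Call a proper interval $[x,y]$ *long* if $(x,y)$ meets $C$, and *short* otherwise. The *Cantor profile* of an interval is $\mathrm{point}(a)$, $\mathrm{short}(a,b)$, or $\mathrm{long}(a,b)$, where $a,b$ are the kinds of its endpoints. A short interval has $a\in\{\mathsf l,\mathsf h\}$ and $b\in\{\mathsf h,\mathsf r\}$. No letter holds on a proper interval.

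Let $\mathrm{long}(a,*)$ stand for all four profiles $\mathrm{long}(a,b)$. Let $\mathrm{Sh}(a)$ consist of $\mathrm{short}(a,\mathsf h)$ and $\mathrm{short}(a,\mathsf r)$ if $a\in\{\mathsf l,\mathsf h\}$, and be empty otherwise. Moving the right endpoint has the following effect.

| Profile | Reached by $B$ | Reached by $\bar B$ |
|---|---|---|
| $\mathrm{point}(a)$ | none | $\mathrm{Sh}(a)$, $\mathrm{long}(a,*)$ |
| $\mathrm{short}(a,\mathsf h)$ | $\mathrm{point}(a)$, $\mathrm{short}(a,\mathsf h)$ | $\mathrm{Sh}(a)$, $\mathrm{long}(a,*)$ |
| $\mathrm{short}(a,\mathsf r)$ | $\mathrm{point}(a)$, $\mathrm{short}(a,\mathsf h)$ | $\mathrm{long}(a,*)$ |
| $\mathrm{long}(a,b)$ | $\mathrm{point}(a)$, $\mathrm{Sh}(a)$, $\mathrm{long}(a,*)$ | $\mathrm{long}(a,*)$ |

*Table 1. The table for $E$ and $\bar E$ is the mirror image, with $\mathsf l$ and $\mathsf r$ exchanged.*

**Lemma 4.2.** A fragment complete over $\mathbb R$ satisfies (C1)–(C3). A fragment complete over $\mathbb Z$ satisfies (C4).

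*Proof.* Cases 1 and 2 cover the failure of (C1), and (C2) is symmetric. Letters not mentioned are false everywhere.

*Case 1: $F$ omits $A$ and $E$.* On $\mathbb R$, let $p$ hold exactly at the rationals. The profile of $[x,y]$ records whether it is proper, together with the label of $x$. This determines the letters. The profiles reached are as follows.

- $L$ and $\bar L$ reach all profiles, and $\bar E$ and $\bar D$ reach both proper ones.
- $\bar B$ reaches the proper profile with the same label.
- $\bar A$ reaches both proper profiles and the point profile with the same label.
- $B,D,O,\bar O$ reach nothing from a point. From a proper interval, $B$ reaches both profiles with the same label, $D$ reaches all profiles, and $O,\bar O$ reach both proper ones.

Hence $p(y)$ is not expressible.

*Case 2: $F$ omits $A$ and $\bar B$.* Take the Cantor profiles. Identify $\mathrm{point}(\mathsf l)$ with $\mathrm{point}(\mathsf t)$, and $\mathrm{long}(a,\mathsf l)$ with $\mathrm{long}(a,\mathsf t)$ for each $a$.

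By Table 1, this is respected by $B$, and by $\bar B$ applied to proper intervals. It is respected by $E$ and $\bar E$ as well. Indeed, for $b\in\{\mathsf l,\mathsf t\}$, $E$ leads from $\mathrm{long}(a,b)$ to $\mathrm{point}(b)$ and $\mathrm{long}(*,b)$, while $\bar E$ leads from $\mathrm{point}(b)$ and from $\mathrm{long}(a,b)$ to $\mathrm{long}(*,b)$. The relations $L,\bar L$ reach all profiles.

The remaining modalities reduce to these. We saw this for $\bar A$, and
$$\langle D\rangle\psi\equiv\langle B\rangle\langle E\rangle\psi,\qquad \langle\bar D\rangle\psi\equiv\langle\bar E\rangle(\neg\pi\wedge\langle\bar B\rangle\psi),$$
$$\langle O\rangle\psi\equiv\langle E\rangle(\neg\pi\wedge\langle\bar B\rangle\psi),\qquad \langle\bar O\rangle\psi\equiv\langle B\rangle(\neg\pi\wedge\langle\bar E\rangle\psi).$$
So $F$ cannot express "for some $z>y$, $p$ holds nowhere in $(y,z)$", which separates kind $\mathsf l$ from kind $\mathsf t$.

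*Case 3: $F$ omits $B,E,D$.* On $\mathbb R$, let $p$ hold exactly at the integers. The profile of $[x,y]$ records the labels of $x$ and $y$, whether $x<y$, and whether $(x,y)$ contains an integer.

Two intervals with the same profile and no integer inside are related by an automorphism of the chain. So suppose that $(x,y)$ contains an integer.

- What $A,L,\bar A,\bar L$ reach depends only on the label of one endpoint.
- $\bar B,\bar E,\bar D$ reach the profiles with an integer inside, with arbitrary labels at the endpoints that move.
- $O$ reaches all proper profiles if $y\notin\mathbb Z$, and exactly those with an integer inside if $y\in\mathbb Z$. The case of $\bar O$ is symmetric.

Hence "$p$ holds at two points of $(x,y)$" is not expressible.

*Case 4: $F$ omits $B,E,\bar B,\bar E$.* On $\mathbb Z$, let the profile of $[x,y]$ be $n=\lfloor(y-x)/2\rfloor$. Then $A,\bar A,L,\bar L$ reach all profiles, $D$ reaches those below $n$, and $\bar D$ those above $n$. The relations $O,\bar O$ reach nothing if $n=0$, and all positive profiles otherwise. Hence $x=y$ is not expressible. ∎

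Lemmas 4.1 and 4.2 give the classification.

**Theorem 4.3.** A fragment is expressively complete over all linear orders iff it satisfies (C1)–(C4), that is, iff it includes one of
$$\mathsf{A\bar AB},\quad \mathsf{A\bar AE},\quad \mathsf{AB\bar E},\quad \mathsf{\bar A\bar BE},\quad \mathsf{B\bar BE\bar E},\quad \mathsf{A\bar A\bar BD},\quad \mathsf{A\bar A\bar ED}.$$
It is expressively complete over $\mathbb R$, or equivalently over all dense orders, iff it satisfies (C1)–(C3). In this case, $\mathsf{A\bar AD}$ replaces the last two fragments of the list.

## 5 Expressiveness comparison of BE, AB, and ABE with FO

In this section, we turn to the three fragments used in [2]. None of them can look to the left of the current interval, so we compare them with the matching parts of FO. A formula $\varphi(x,y)$ is *internal* if its quantifiers are relativized to $[x,y]$. A formula $\varphi(x)$ is a *future* formula if its quantifiers are relativized to $[x,\infty)$.

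### 5.1 The ordinals

Here a *word* is a nonempty well-ordered sequence over a finite alphabet, and $W$ is the set of all words over the alphabet at hand. The *BE-languages* are generated from the one-letter languages $\{a\}$ by Boolean operations and the operations $X\mapsto XW$ and $X\mapsto WX$.

For a BE-language $X$, the property "$x<y$ and the word on $[x,y)$ is in $X$" is expressible in $\mathsf{BE}$ over ordinals. The two concatenations become $\langle B\rangle$ and $\langle E\rangle$, and complements are taken within $\neg\pi$. The language $\{a\}$ becomes $[B]\pi\wedge\langle B\rangle\psi_a$, where $\psi_a$ describes the label $a$.

We shall prove the following statement for all $j\ge0$.

> $(H_j)$ Over every finite alphabet, each FO-definable language agrees with a BE-language on the words of length at most $\omega^j$.

Statement $(H_0)$ is trivial. Fix $j\geq 0$ and $k\ge1$. A word $w$ of length at most $\omega^{j+1}$ splits uniquely into at most $\omega$ *blocks* of length $\omega^j$, except that the last block may be shorter. Let $\mathrm{bl}(w)$ be the sequence of their $k$-types. It is a word over a finite alphabet $\Delta$.

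**Lemma 5.1.** Assume $(H_j)$. For every BE-language $Y$ over $\Delta$ and every $i\ge0$, the language $Y^{(i)}=\{w\mid \mathrm{bl}(w)\in\Delta^iY\}$ agrees with a BE-language on the words of length at most $\omega^{j+1}$.

*Proof.* We work within the words of length at most $\omega^{j+1}$, which are closed under prefixes and suffixes.

We first count blocks. Having length $\omega^j$ is FO-definable. If $X_0$ is the BE-language that $(H_j)$ provides for this property, then $X_0\cup X_0W$ consists of the words of length at least $\omega^j$. A word is made of full blocks iff it and all its suffixes have length at least $\omega^j$. So the set $U$ of such words is a BE-language.

The sets $N_{\ge i}$ of words with at least $i$ blocks satisfy $N_{\ge1}=W$ and $N_{\ge i+1}=(N_{\ge i}\cap U)W$. They are thus BE-languages. So are the set $N_i$ of words with exactly $i$ blocks and the set $K_i=N_i\cap U$.

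Next, fix $i\ge1$. We claim that $X':=K_i(X\cap N_1)$ is a BE-language whenever $X$ is. Boolean operations are carried out within $N_{i+1}$, and
$$\{a\}'=(K_iW\setminus K_iWW)\cap W\{a\},$$
$$(XW)'=N_{i+1}\cap X'W,\qquad (WX)'=N_{i+1}\cap W(N_1\cap WX).$$
For the last identity, note that every nonempty final segment of a full block has length $\omega^j$. Thus the one-block suffixes of a word are exactly the suffixes of its last block.

Finally, we argue by induction on $Y$, for all $i$ at once. For $Y=\{d\}$, let $X$ define the type $d$ on $N_1$, by $(H_j)$. Then $Y^{(0)}=X\cap N_1$, and $Y^{(i)}=X'$ for $i\ge1$. Boolean operations are carried out within $N_{\ge i+1}$. Moreover,
$$(YW)^{(i)}=(Y^{(i)}\cap U)W,\qquad (WY)^{(i)}=Y^{(i+1)}\cup WY^{(i+1)}.$$
The second identity holds because the blocks of a suffix are the remainder of the block in which it starts, followed by all later blocks. ∎

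The next proof uses an induction on Green's relations, in the manner of Schützenberger [14]. We need two facts about a finite monoid [9]. First, $st\mathrel{\mathcal J}s$ implies $st\mathrel{\mathcal R}s$, and $st\mathrel{\mathcal J}t$ implies $st\mathrel{\mathcal L}t$. Second, if the monoid is aperiodic, then elements that are both $\mathcal R$- and $\mathcal L$-equivalent are equal.

**Lemma 5.2.** Statement $(H_1)$ holds.

*Proof.* For finite words, this is [2, Theorem 4.5] together with the equivalence of FO and LTL. The atoms $a^+$ used there are BE-languages, since they forbid the other letters as factors. Among words of length at most $\omega$, the finite ones are those with a last letter. So it remains to treat $\omega$-words. By Lemma 5.1 with $j=0$, we may also use the operation $X\mapsto aX$.

Fix $k$, write $\tau(w)$ for the $k$-type of $w$, and let $M$ be the finite aperiodic monoid of types of finite words. The types of the prefixes of an $\omega$-word $w$ eventually stay in one $\mathcal R$-class $R(w)$, contained in a $\mathcal J$-class $J(w)$. These classes depend only on the set of types of prefixes, so their values are described by BE-languages.

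We show that $\{w\mid J(w)=J,\ \tau(w)=\tau\}$ is a BE-language, assuming this for all classes strictly above $J$. Let $J(w)=J$, and let $w_i$ be the suffix starting at position $i$. The classes $J(w_i)$ are nondecreasing in $i$. There are two cases, which a BE-language distinguishes.

*Case 1: $J(w_i)=J$ for all $i$.* We show that $R(w)$ determines $\tau(w)$. By Ramsey's theorem, $w=uv_1v_2\cdots$, where all $v_n$ have the same idempotent type $e$ and $s=\tau(u)$ satisfies $se=s$. Then $s\in R(w)$ and $e\in J$, so $s\mathrel{\mathcal L}e$.

Let $w'$ be another word in this case with $R(w')=R(w)$, and let $s',e'$ be its corresponding elements. Write $s'=sf$ and $s=s'g$, with $f\in eMe'$ and $g\in e'Me$. From $sfg=s$ and $s\mathrel{\mathcal L}e$ we get $fg=efg=e$. Likewise $gf=e'$. The identity $s(fg)^\omega=sf(gf)^\omega$ and Proposition 2.1(3) give $\tau(w)=\tau(w')$.

*Case 2: there is a last $i$ with $J(w_i)=J$.* Write $w=uv$ with $v=w_i$ and $u$ possibly empty. Then $v=aw_{i+1}$ for a letter $a$, and $J(w_{i+1})$ is strictly above $J$. By the inductive hypothesis, a BE-language recognizes this suffix and specifies $R(v)$ and $\tau(v)$. It thus suffices to show that $R(w)$, $R(v)$, and $\tau(v)$ determine $\tau(w)$.

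Let $w'=u'v'$ have the same three values, and let $r\in R(v)$ be the type of a sufficiently long prefix of $v$. Since $\mathcal R$ is a left congruence, both $\tau(u)r$ and $\tau(u')r$ lie in $R(w)$. They lie in $J$, as $r$ does, so both are $\mathcal L$-equivalent to $r$. Hence they are equal, and $\tau(uv)=\tau(u'v)=\tau(u'v')$. ∎

**Theorem 5.3.** Let $\alpha$ be an ordinal. Every internal FO formula has a $\mathsf{BE}$ equivalent over $\alpha$ if and only if $\alpha<\omega^\omega$.

*Proof.* Assume $(H_j)$. By Proposition 2.1(3), a language defined with quantifier rank $k$ agrees, up to length $\omega^{j+1}$, with $Y^{(0)}$ for an FO-definable $Y$ over $\Delta$. Since $\mathrm{bl}(w)$ has length at most $\omega$, Lemma 5.2 lets us take $Y$ to be a BE-language. Lemma 5.1 then gives $(H_{j+1})$.

If $\alpha<\omega^\omega$, then $\alpha\le\omega^j$ for some $j$. An internal formula is determined by the type of $[x,y)$ and the label of $y$, and $\mathsf{BE}$ can specify both.

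Now let $\alpha\ge\omega^\omega$. Let $\varphi(x,y)$ say that $(x,y)$ has a greatest point without an immediate predecessor, and that this point satisfies $p$. Suppose that a $\mathsf{BE}$ formula $\psi$ expresses $\varphi$. We evaluate formulas on words with a last letter, read as intervals. Choose $k$ such that the $k$-type of a word determines which subformulas of $\psi$ it satisfies.

Let $c=\{p\}$, $d=\emptyset$, $P=(cd)^\omega$, and $Q=(dc)^\omega$. The words generated from $P$ and $Q$ by concatenation and $\omega$-power have length below $\omega^\omega$. Their $k$-types form a finite semigroup. Take such a word $z$ whose type is in the minimal ideal, and put $S=z^\omega=zS$. The types of $S$, $SP$, and $SQ$ are in the minimal ideal, and hence are $\mathcal R$-equivalent. So there are possibly empty words $V,V'$ such that $SPV$ and $SQV'$ have the type of $S$.

We claim that, for every possibly empty word $u$, the words $uSPc$ and $uSQc$ satisfy the same subformulas of $\psi$. Letters are false on both, and the Boolean cases are clear.

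- If $\langle B\rangle\theta$ holds on $uSPc$, then it holds on $uSPVc$. It therefore holds on $uSc$, which has the same type, and hence on $uSQc$. The converse is symmetric.
- For $\langle E\rangle\theta$, the suffixes starting at a given position of $uS$ have the forms $u'SPc$ and $u'SQc$, and the inductive hypothesis applies. The other suffixes are $Pc$, $Qc$, and $c$ in both words.

The words $SPc$ and $SQc$ both occur as intervals in labelings of $\alpha$. They agree on $\psi$, but only the first satisfies $\varphi$. ∎

Lemma 5.2 has a consequence for model checking. In a Kripke structure with a left-total transition relation, let the intervals be all finite *and infinite* paths, labeled homogeneously. Let $B$ and $E$ select proper nonempty prefixes and suffixes. Let $A$ lead from a finite path to every path starting at its last state, and from an infinite path nowhere. A structure is a model of a formula if all its initial paths satisfy it.

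**Corollary 5.4.** Under this semantics, $\mathsf{ABE}$ has the same expressive power as CTL\*.

*Proof.* The formula $[A]\bot$ holds exactly on infinite paths. We translate each CTL\* formula $\varphi$ into a formula $\varphi^\sharp$ that agrees with it on infinite paths, by induction on the nesting of path quantifiers.

View $\varphi$ as an LTL formula whose atoms are letters and maximal subformulas $\exists\varphi'$. By Lemma 5.2, it agrees on $\omega$-words with a BE-language. Read the two concatenations as $\langle B\rangle$ and $\langle E\rangle$. Read $\{a\}$ as "$\pi$ holds and exactly the atoms in $a$ are true", where $\exists\varphi'$ is rendered by $\langle A\rangle([A]\bot\wedge\varphi'^\sharp)$. This gives $\varphi^\sharp$, and $[A]\bot\to\varphi^\sharp$ has the same models as $\varphi$.

Conversely, by induction, each $\mathsf{ABE}$ formula is an FO property of the path labeled with finitely many CTL\* state formulas. Only $\langle A\rangle\psi$ needs an argument. That an infinite path or one of its finite prefixes satisfies $\psi$ is an FO property, hence an LTL property [4, 7]. So the condition on the last state is a CTL\* state formula. The universal quantification over initial paths is treated dually. ∎

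### 5.2 The reals

**Proposition 5.5.** Over $\mathbb R$, some internal formula has no $\mathsf{BE}$ equivalent, and some future formula has no $\mathsf{AB}$ equivalent on point intervals.

*Proof.* Expand the Cantor chain of Section 4.2 in two ways. In $M_0$, a second letter $q$ holds exactly at the points of kinds $\mathsf l$ and $\mathsf r$. In $M_1$, it also holds at $1/4$, which has kind $\mathsf t$. Only $M_1$ has a point satisfying $q$ that is a two-sided limit of points satisfying $p$. So an internal formula separates the chains on $[0,1]$, and a future formula separates them at $0$.

For $\mathsf{BE}$, count $1/4$ in $M_1$ as $\mathsf r$ when it is the left endpoint of a proper interval, and as $\mathsf l$ when it is the right endpoint. Let the profile of a point be just its label. The $B$ column of Table 1 and its mirror image remain valid in both chains. Hence $[0,1]$ satisfies the same $\mathsf{BE}$ formulas in both.

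For $\mathsf{AB}$, count $1/4$ in $M_1$ as $\mathsf r$ in every role. All proper intervals starting or ending there are long, so Table 1 remains valid. From an interval whose right endpoint has kind $b$, the relation $A$ reaches $\mathrm{point}(b)$ and whatever $\bar B$ reaches from it. Hence $[0,0]$ satisfies the same $\mathsf{AB}$ formulas in both chains. ∎

By Theorem 3.5, HS does express the internal formula above. To do so, it has to use modalities that leave the current interval.

For future formulas, adding $E$ to $\mathsf{AB}$ is enough. Let $\theta_1\,\mathsf U\,\theta_2$ hold at $x$ if $\theta_2$ holds at some $y>x$ and $\theta_1$ holds throughout $(x,y)$. Let $\mathsf K^-\theta$ hold at $x$ if, for all $y<x$, $\theta$ holds somewhere in $(y,x)$. Pardo and Rabinovich [8] prove that, over Dedekind complete chains, every "almost future" FO formula, and in particular every future formula, is expressible with $\mathsf U$ and the past connective $\mathsf K^-$.

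**Proposition 5.6.** Over Dedekind complete orders, every future formula is equivalent on point intervals to an $\mathsf{ABE}$ formula.

*Proof.* For a formula $\theta$ built with $\mathsf U$ and $\mathsf K^-$, we define $\theta^\flat$ so that it holds on a proper interval $[x,y]$ iff $\theta$ holds at $y$. The abbreviation $\mathit{in}(\theta):=\langle B\rangle(\neg\pi\wedge\theta^\flat)$ then says that $\theta$ holds somewhere in $(x,y)$. Boolean connectives are unchanged, and
$$p^\flat=\langle A\rangle p,\qquad (\theta_1\,\mathsf U\,\theta_2)^\flat=\langle A\rangle\big(\neg\pi\wedge\theta_2^\flat\wedge\neg\mathit{in}(\neg\theta_1)\big),$$
$$(\mathsf K^-\theta)^\flat=\mathit{in}(\theta)\wedge[E](\pi\vee\mathit{in}(\theta)).$$

A future formula at a point $o$, and an $\mathsf{ABE}$ formula on $[o,o]$, depend only on $[o,\infty)$. This chain is again Dedekind complete, so we may assume that $o$ is the least point.

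By [8], the future formula is a Boolean combination of letters, $\mathsf U$-formulas, and $\mathsf K^-$-formulas. The translations of the first two sorts are also correct on $[o,o]$. Formulas of the third sort are vacuously true at $o$, and we replace them by $\top$. ∎

Together with [6], this identifies an advantage of intervals over points, of the kind asked about in [2]. Over the reals, three interval modalities that never move to the left capture the future fragment of FO. No finite set of FO-definable point-based future modalities does.

## 6 Conclusions and future work

Under homogeneity, HS coincides with FO on intervals over all linear orders, and four simple conditions decide which of its fragments do. The completeness of $\mathsf{BE}$ for internal properties, in contrast, depends on the time domain. Among the ordinals it first fails at $\omega^\omega$, and it fails over the reals.

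We have not classified the complete fragments over $\mathbb N$ alone, where Theorem 4.3 gives only sufficient conditions. We have also not determined the optimal size of the translations. Finally, it remains open whether one can decide if an internal formula is expressible in $\mathsf{BE}$ over the reals.
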